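# Dimension-Free Fast Rates of Regularized ERM: Sharp Smoothness Thresholds under Error Bound Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under an error bound condition (EBC) with exponent $\theta$, stochastic approximation (SA) attains the excess risk $\widetilde O(n^{-1/(2-\theta)})$ in every dimension, whereas empirical risk minimization (ERM) pays for the dimension. At the slow rate $n^{-1/2}$, a quadratic penalty removes this cost. We determine when a regularizer can remove it at the fast rate. For convex losses with $\nu$-Hölder gradients, this is possible if and only if $\nu\ge\theta/(2-\theta)$. Below this threshold we find the exact rate of the best regularizer. For Lipschitz losses it is $n^{-2/(4-\theta)}$, so quadratic growth gives $n^{-2/3}$ instead of $n^{-1}$. If the risk has a unique minimizer, the threshold drops to exactly $\theta/(4-\theta)$. The upper bounds use Tikhonov regularization. The lower bounds hold in polynomial dimension, for arbitrary regularizers, and along the entire regularization path.

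## 1 Introduction

We consider the stochastic convex optimization problem
$$\min_{w\in\mathcal W}P(w)\triangleq\mathbb E_{z\sim\mathbb P}[f(w,z)],\tag{1}$$
where $\mathcal W\subset\mathbb R^d$ is compact and convex. Write $\mathcal W_*$ for the optimal set, $P_*$ for the optimal risk, and $P_n$ for the empirical risk of $n$ i.i.d. samples. Vector norms are Euclidean.

**Definition 1.** Let $\theta\in(0,1]$ and $\alpha>0$, and let $w^*$ be the point of $\mathcal W_*$ closest to $w$. Problem (1) satisfies EBC$(\theta,\alpha)$ if
$$\|w-w^*\|^2\le\alpha\,(P(w)-P_*)^\theta\qquad\text{for all }w\in\mathcal W.$$

Under this condition, Liu, Zhang, Zhang, Jin and Yang (2018) proved the rate $\widetilde O((d/n)^{1/(2-\theta)})$ for ERM and the rate $\widetilde O(n^{-1/(2-\theta)})$ for a multi-stage SA algorithm. Without EBC there is a similar gap in the dimension, and it is closed by the Tikhonov estimator (Shalev-Shwartz et al., 2009)
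$$\widehat w_\lambda=\arg\min_{w\in\mathcal W}\;P_n(w)+\tfrac\lambda2\|w\|^2.\tag{2}$$
We ask whether this regularizer, or any other, also closes the gap under EBC.

The answer depends on the Hölder exponent $\nu\in[0,1]$ of the gradients, where $\nu=0$ means Lipschitz losses and $\nu=1$ means smooth losses. It also depends on whether the minimizer is unique. Allowing many minimizers is what distinguishes the relaxed Bernstein condition of Liu et al. from the classical one. This costs SA nothing, but it can cost regularized ERM a power of $n$.

- **Result I.** The estimator (2) attains the dimension-free rate $O(n^{-\beta})$, where
$$\beta=\min\left\{\frac1{2-\theta},\ \Big(1-\frac\theta2+\frac1{1+\nu}\Big)^{-1}\right\}.\tag{3}$$
This is the rate of SA exactly when $\nu\ge\theta/(2-\theta)$. In that case $\lambda$ can be chosen without knowing $\theta$, $\alpha$ or $\nu$.

- **Result II.** No regularizer improves on (3). This includes non-convex and discontinuous regularizers, and regularization strengths chosen by an oracle after seeing the sample.

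- **Result III.** For problems with a unique minimizer, regularized ERM attains the rate of SA if and only if $\nu\ge\theta/(4-\theta)$. At $\nu=0$ uniqueness does not help, and the exact rate remains $n^{-2/(4-\theta)}$.

## 2 Related Work

Shalev-Shwartz et al. (2009) and Feldman (2016) showed that ERM can overfit in high dimension, using losses that vanish in a direction determined by the sample. Carmon, Livni and Yehudayoff (2024) proved the upper bound $\widetilde O(d/n+1/\sqrt n)$ by splitting each loss into a linear part and a Bregman divergence. We use their decomposition.

Burla and Livni (2026) constructed $\lambda$-strongly convex problems on which ERM has excess risk $\Omega(1/(\lambda n^{3/2}))$, for $n^{-3/2}\le\lambda\le n^{-1/2}$. We borrow their idea of a linear term that records the sample, together with a convex link that sends this record to an overfitting point. At $\lambda=n^{-1/2}$ their bound equals $1/n$, so it does not obstruct fast rates. Our construction must overfit at the larger scale $1/(\lambda n)$ while satisfying EBC.

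Dauber et al. (2020) showed that the output of stochastic gradient descent need not be Pareto efficient for the empirical risk and a given regularizer. We adopt this viewpoint. Kale, Sekhari and Sridharan (2021) showed that every regularizer can fail when the individual losses are non-convex. All our losses are convex.

Our upper bounds use stability (Bousquet and Elisseeff, 2002), in the on-average form used by Lei and Ying (2020) for Hölder smooth losses. Stability has also been derived from growth of the *empirical* risk (Charles and Papailiopoulos, 2018). We assume growth of the population risk only.

Finally, sequences of regularized problems with data-dependent centers attain fast rates under growth (Asi, Levy and Duchi, 2021). Iteration also overcomes the classical saturation of the quadratic penalty under source conditions (Beugnot, Mairal and Rudi, 2021). Result II shows that, below the threshold, no fixed penalty can replace such stages.

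## 3 Regularized ERM with an Arbitrary Optimal Set

We make two assumptions throughout, and write $\vee$ for the maximum.

**Assumption 1.** (i) $\|w\|\le R$ on $\mathcal W$. The loss $f(w,z)$ is integrable in $z$ and convex in $w\in\mathbb R^d$, and its subgradients at points of $\mathcal W$ have norm at most $G$. (ii) EBC$(\theta,\alpha)$ holds.

**Assumption 2.** For all $z$ and all distinct $w,w'\in\mathbb R^d$, subgradients $g\in\partial f(w,z)$ and $g'\in\partial f(w',z)$ satisfy $\|g-g'\|\le L\|w-w'\|^\nu$.

For $\nu=0$, Assumption 2 holds with $L=2G$ after a Lipschitz convex extension from $\mathcal W$.

### 3.1 Upper bound for Tikhonov regularization

The first lemma shows that one tangent plane per loss serves the whole optimal set. It is a stochastic version of an observation of Mangasarian (1988).

**Lemma 1.** Fix $w_0\in\mathcal W_*$. There is a measurable selection $g(z)\in\partial f(w_0,z)$ such that
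$$D(w,z)=f(w,z)-f(w_0,z)-\langle g(z),w-w_0\rangle,\qquad H(w)=\langle\mathbb Eg(z),w-w_0\rangle$$
are non-negative on $\mathbb R^d$ and on $\mathcal W$, respectively. Almost surely, both vanish on all of $\mathcal W_*$.

**Theorem 1 (Result I).** Under Assumptions 1 and 2, for every $\lambda>0$,
$$\mathbb EP(\widehat w_\lambda)-P_*\le\Big[16\alpha\Big(\frac G{\sqrt n}+\lambda R\Big)^2\Big]^{\frac1{2-\theta}}\ \vee\ 4L\Big(\frac{2G}{\lambda n}\Big)^{1+\nu}.$$

**Remark.** With $\lambda=G/(R\sqrt n)$ the second term is $O(n^{-(1+\nu)/2})$. This is $O(n^{-1/(2-\theta)})$ whenever $\nu\ge\theta/(2-\theta)$.

In general, put $\rho_\epsilon=\sqrt{\alpha\epsilon^\theta}$ and $\lambda=\epsilon/(8R\rho_\epsilon)$. The expected excess risk is then at most $\epsilon$ once
$$n\ \ge\ \frac{64G^2\rho_\epsilon^2}{\epsilon^2}\ \vee\ \frac{16GR\rho_\epsilon}{\epsilon}\Big(\frac{4L}{\epsilon}\Big)^{\frac1{1+\nu}}.\tag{4}$$
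For Lipschitz losses, the second term has order $G^2R\rho_\epsilon/\epsilon^2$. This is the geometric mean of the sample complexities of SA without and with EBC, ignoring logarithms.

### 3.2 Lower bound for all regularizers

**Definition 2.** A *regularizer* is any function $r:\mathcal W\to\mathbb R\cup\{\infty\}$ fixed in advance. A point $w\in\mathcal W$ is *$r$-efficient* if no $u\in\mathcal W$ satisfies both $r(u)\le r(w)$ and $P_n(u)<P_n(w)$. A *regularized ERM* is a rule that, for some $r$, always returns an $r$-efficient point.

This covers minimizing $P_n+\lambda r$ and minimizing $P_n$ subject to $r\le s$, with any data-dependent choice of $\lambda\ge0$ or $s$. The regularizer may depend on $n,d,\theta,\alpha$ and $\nu$.

Call a problem *normalized* if $\mathcal W$ is the unit ball $\mathbb B$ and Assumptions 1 and 2 hold with $G=L=R=1$.

**Theorem 2 (Result II).** There are $c,C>0$, depending only on $\theta$, with the following property. Let $\nu\in[0,1]$, $\alpha\ge C$ and $\epsilon>0$, and suppose
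$$\frac{C\rho_\epsilon^2}{\epsilon^2}\le n\le\frac{c\,\rho_\epsilon}{\epsilon^{1+1/(1+\nu)}},\qquad d\ge n^C.$$
For every regularizer $r$ there is a normalized problem such that, with probability at least $1-1/n$, every $w\in\mathbb B$ satisfies
$$P(w)-P_*\le\epsilon\ \Longrightarrow\ \exists u\in\mathbb B:\ r(u)\le r(w)\ \text{ and }\ P_n(u)\le P_n(w)-n^{-4}.\tag{5}$$
In particular, all $r$-efficient points then have excess risk greater than $\epsilon$. If $\nu=0$, the problem has a unique minimizer.

**Corollary 1.** Fix $\theta$, $\nu$ and $\alpha\ge C$. With $\beta$ as in (3),
$$\sup_d\ \inf_{\text{regularized ERM }\widehat w}\ \sup_{\text{normalized problems}}\big(\mathbb EP(\widehat w)-P_*\big)=\Theta(n^{-\beta}).$$

The proof of Theorem 2 has two parts. We first build a problem in which every point of small risk can be improved empirically *without changing its norm*. This rules out radial regularizers. The next lemma then handles all the others.

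**Lemma 2.** Let $\mathcal F$ be a finite family of 1-Lipschitz functions on $\mathbb B$. Let $\mathcal G\subset\mathbb B$, $\gamma\in(0,1/2)$ and $2\le k\le d$. Suppose that for all $\Psi\in\mathcal F$ and $w\in\mathcal G$ there is $w'$, equal to $w$ outside the first $k$ coordinates, with
$$\|w'\|=\|w\|,\qquad\Psi(w')\le\Psi(w)-5\gamma.$$
Suppose also that $d\ge C\gamma^{-2}(k^2\log(1/\gamma)+\log|\mathcal F|)$ for a sufficiently large absolute constant $C$.

Then for every $r$ there is a rotation $U$ such that, whenever $\Psi\in\mathcal F$ and $Uw\in\mathcal G$, some $u\in\mathbb B$ satisfies $r(u)\le r(w)$ and $\Psi(Uu)\le\Psi(Uw)-\gamma$.

## 4 Regularized ERM with a Unique Minimizer

When $\mathcal W_*$ is large, the estimator can lower its empirical risk by moving far along $\mathcal W_*$. For $\nu>0$, the construction behind Theorem 2 uses this gain to pay for overfitting. A unique minimizer limits the gain, which changes the threshold.

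**Theorem 3 (Result III).**

(a) If Assumptions 1 and 2 hold with $\nu<1$ and $\mathcal W_*$ is a single point, then
$$\mathbb EP(\widehat w_\lambda)-P_*\le\Big[16\alpha\Big(\frac G{\sqrt n}+\lambda R\Big)^2\Big]^{\frac1{2-\theta}}\ \vee\ \Big[16L^2\Big(\frac3{\lambda n}\Big)^{1+\nu}\Big]^{\frac1{1-\nu}}.$$
Hence $\lambda=G/(R\sqrt n)$ gives the rate $O(n^{-1/(2-\theta)})$ whenever $\nu\ge\theta/(4-\theta)$.

(b) There are $c,C>0$, depending only on $\theta$, with the following property. Let $\nu<\theta/(4-\theta)$, so that
$$\beta'\triangleq\frac{3-\theta}{(2-\theta)\big(1-\frac\theta2+\frac2{1+\nu}\big)}<\frac1{2-\theta}.$$
Let $\alpha\ge C$, let $n$ be sufficiently large, and let $d\ge n^C$. For every regularizer there is a normalized problem with a unique minimizer on which, with probability at least $1-1/n$, (5) holds for all $w$ with $\epsilon=cn^{-\beta'}$.

## 5 Applications

**Quadratic growth.** For $\theta=1$, SA has the rate $\widetilde O(1/n)$ for every $\nu$. The best dimension-free rate of regularized ERM has the following exponents.

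| Smoothness | Arbitrary optimal set | Unique minimizer |
|---|---|---|
| $\nu=0$ | $2/3$ | $2/3$ |
| $0<\nu<1/3$ | $\frac{2(1+\nu)}{3+\nu}$ | between $\frac{2(1+\nu)}{3-\nu}$ and $\frac{4(1+\nu)}{5+\nu}$ |
| $1/3\le\nu<1$ | $\frac{2(1+\nu)}{3+\nu}$ | $1$ |
| $\nu=1$ | $1$ | $1$ |

For example, at $\nu=1/3$ non-uniqueness slows the rate from $n^{-1}$ to $n^{-4/5}$.

**Smooth and composite problems.** Liu et al. verify EBC with $\theta=1$ for convex quadratic risks over polytopes, and for their $\ell_1$-penalized versions over $\ell_1$ balls. When the individual losses are convex and smooth, the next bound applies to these problems. It has no explicit dependence on $d$, although $\alpha$ depends on the problem.

**Corollary 2.** Suppose Assumptions 1 and 2 hold with $\theta=\nu=1$, where $P$ and $P_n$ may both include an additional deterministic convex term $h:\mathbb R^d\to\mathbb R$, not necessarily smooth. For $\lambda=G/(R\sqrt n)$,
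$$\mathbb EP(\widehat w_\lambda)-P_*\le\frac{64\alpha G^2\vee16LR^2}{n}.$$

## 6 Conclusion

We determined the best dimension-free rate of regularized ERM under EBC and showed that the quadratic penalty attains it. This rate matches SA exactly at and above a smoothness threshold, which is lower when the minimizer is unique. Two questions remain open. For a unique minimizer and $0<\nu<\theta/(4-\theta)$, we prove a polynomial loss but not its exact exponent. We also have not optimized the dimension in the lower bounds, which is a large power of $n$.

## Appendix A. Proof of Lemma 1

By optimality, some $\bar g\in\partial P(w_0)$ satisfies $\langle\bar g,w-w_0\rangle\ge0$ on $\mathcal W$. Every subgradient of an expectation of finite convex functions is the mean of a measurable selection of subgradients (Bertsekas, 1973). Choose such a selection with $\mathbb Eg(z)=\bar g$.

Then $D\ge0$, $H\ge0$ on $\mathcal W$, and
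$$P(w)-P_*=\mathbb ED(w,z)+H(w).$$
Both terms therefore vanish on $\mathcal W_*$. Almost surely, $D(\cdot,z)$ vanishes on a countable dense subset of $\mathcal W_*$, and hence on all of it by continuity. ∎

## Appendix B. Proofs of Theorem 1, Theorem 3(a) and Corollary 2

Write $\widehat w=\widehat w_\lambda$, $\mathcal E=\mathbb EP(\widehat w)-P_*$ and $S=G/\sqrt n+\lambda R$. Let $\widehat w'$ be the estimator when $z_1$ is replaced by an independent copy $z_1'$. Put
$$\xi=\frac1n\sum_ig(z_i)-\bar g,\qquad\Phi_n(w)=\frac1n\sum_iD(w,z_i)+H(w).$$
Then $\mathbb E\|\xi\|^2\le G^2/n$ and
$$P_n(w)=P_n(w_0)+\Phi_n(w)+\langle\xi,w-w_0\rangle.\tag{6}$$

Optimality of $\widehat w$ gives $P_n(\widehat w)-P_n(\widehat w^*)\le\lambda R\|\widehat w-\widehat w^*\|$. Lemma 1 gives $\Phi_n(\widehat w^*)=0$, so
$$\Phi_n(\widehat w)\le(\|\xi\|+\lambda R)\,\|\widehat w-\widehat w^*\|.$$
By Cauchy–Schwarz, EBC and Jensen's inequality, $\mathbb E\Phi_n(\widehat w)\le S\sqrt{\alpha\mathcal E^\theta}$.

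For $g_\pm\in\partial f(w\pm u,z)$, convexity and Assumption 2 give
$$D(w+u,z)+D(w-u,z)-2D(w,z)\le\langle g_+-g_-,u\rangle\le2L\|u\|^{1+\nu}.$$
Since $D\ge0$, it follows that
$$D(\widehat w',z_1)\le2D(\widehat w,z_1)+2L\|\widehat w-\widehat w'\|^{1+\nu}.$$
The point $\widehat w'$ is independent of $z_1$ and has the law of $\widehat w$. Hence $\mathcal E=\mathbb ED(\widehat w',z_1)+\mathbb EH(\widehat w)$. Using $H\ge0$ and symmetry in the samples,
$$\mathcal E\le2S\sqrt{\alpha\mathcal E^\theta}+2L\,\mathbb E\|\widehat w-\widehat w'\|^{1+\nu}.$$

If $\mathcal E^{2-\theta}\le16\alpha S^2$, both claimed bounds hold. Otherwise,
$$S\sqrt{\alpha\mathcal E^\theta}\le\mathcal E/4\qquad\text{and}\qquad\mathcal E\le4L\,\mathbb E\|\widehat w-\widehat w'\|^{1+\nu}.\tag{7}$$
Adding the strong convexity inequalities for the two regularized objectives gives
$$\lambda n\|\widehat w-\widehat w'\|^2\le f(\widehat w',z_1)-f(\widehat w,z_1)+f(\widehat w,z_1')-f(\widehat w',z_1').\tag{8}$$

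**Theorem 1.** By (8), $\|\widehat w-\widehat w'\|\le2G/(\lambda n)$. Substitute this in (7).

**Theorem 3(a).** The right side of (8) has mean $2\mathbb E[P(\widehat w)-P_n(\widehat w)]$. Now $\widehat w^*=w_0$, so (6), $\Phi_n\ge0$ and (7) imply
$$\mathbb EP_n(\widehat w)\ge P_*-\frac G{\sqrt n}\sqrt{\alpha\mathcal E^\theta}\ge P_*-\mathcal E/4.$$
Thus $\mathbb E\|\widehat w-\widehat w'\|^2\le3\mathcal E/(\lambda n)$. By (7) and Jensen's inequality, $\mathcal E\le4L(3\mathcal E/(\lambda n))^{(1+\nu)/2}$, which rearranges to the claim. Finally, $\frac{1+\nu}{2(1-\nu)}\ge\frac1{2-\theta}$ is equivalent to $\nu\ge\theta/(4-\theta)$.

**Corollary 2.** Add $h(w)-h(w_0)$ to $H(w)$. The optimality condition still gives $H\ge0$ on $\mathcal W$, and $h$ cancels in (8). The proofs of Lemma 1 and Theorem 1 then apply unchanged. ∎

## Appendix C. Proof of Lemma 2

We use concentration on $SO(d)$ (Meckes, 2019, Theorem 5.17). If $d\ge3$, $U$ is Haar distributed and $I$ is 1-Lipschitz in Frobenius norm, then for an absolute $c>0$,
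$$\Pr(|I(U)-\mathbb EI|>t)\le2e^{-cdt^2}.$$

Fix $\Psi\in\mathcal F$. For each value $s$ attained by $r$, define
$$I_s(U)=\inf\{\Psi(Uu):u\in\mathbb B,\ r(u)\le s\}.$$
These functions are 1-Lipschitz in $U$, monotone in $s$, and lie within $1$ of $\Psi(0)$.

Divide the values $s$ into $O(1/\gamma)$ classes according to the interval of length $\gamma/2$ that contains $\mathbb EI_s$. Within a class, $\sup_sI_s$ and $\inf_sI_s$ are 1-Lipschitz. Each is a monotone limit of members of the class, so its mean lies in the closure of the same interval. Concentration for these two functions in each class yields
$$\Pr\Big(\sup_s|I_s(U)-\mathbb EI_s|>\gamma\Big)\le\frac C\gamma e^{-cd\gamma^2/4}.$$

Let $SO(k)$ act on the first $k$ coordinates. Let $\mathcal N$ be a $\gamma$-net of it in operator norm that contains the identity, with $|\mathcal N|\le(3/\gamma)^{k^2}$. Each $VU$ with $V\in\mathcal N$ is Haar distributed. By a union bound, some $U$ satisfies
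$$I_s(U)\le I_s(VU)+2\gamma\qquad\text{for all }s,\ V\in\mathcal N,\ \Psi\in\mathcal F.$$

Suppose $Uw\in\mathcal G$. The group $SO(k)$ is transitive on spheres, so the hypothesis gives $V\in\mathcal N$ with $\Psi(VUw)\le\Psi(Uw)-4\gamma$. For $s=r(w)$,
$$I_s(U)\le\Psi(VUw)+2\gamma\le\Psi(Uw)-2\gamma.$$
Choose $u$ within $\gamma$ of the infimum defining $I_s(U)$. ∎

## Appendix D. The Hard Problems

Put $p=1+\nu\in[1,2]$ and $q=2/\theta\ge2$. Constants $c,C$ depend only on $\theta$. They do not depend on the small constant $c_0=c_0(\theta)$, which is chosen last.

Given $\mu\in(0,1]$ and $\rho>0$, define
$$\delta=(\mu\rho^q)^{1/p},\qquad\kappa=\mu\rho^{q-1},\qquad T=(\mu\sqrt n)^{-1/(q-1)},\qquad b=T/\sqrt n.$$

**Proposition 1.** Suppose $\kappa\sqrt n\ge1$ and one of the following holds:

1. $\kappa n\delta\le c_0$ and $p>1$;
2. $\kappa n\delta\le c_0$ and $p=1$;
3. $\kappa n\delta^2\le c_0b$ and $\rho\le c_0$.

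Let $d\ge n^C$. For every $r$ there is a convex problem on $\mathbb B$ with $G=L=1$ and
$$P(w)-P_*\ge c\mu\|w-w^*\|^q,$$
on which, with probability at least $1-1/n$, (5) holds for all $w$ with $\epsilon=c\mu\rho^q$. In cases 2 and 3 the minimizer is unique.

We first record some relations among the parameters. In cases 1 and 2 we have $\sqrt n\delta\le c_0$, and hence $\rho=\delta^p/\kappa\le\sqrt n\delta\le c_0$. In all cases, therefore,
$$n^{-1/2}\le\kappa\le\rho\le c_0,\qquad\frac1n\le\frac\rho{\sqrt n}\le\delta\le\rho,\qquad n^{-1/2}\le T\le\rho,\qquad b\le\delta.\tag{9}$$
In particular, $n\ge c_0^{-2}$ is as large as we need.

For $0<B\le\mu$, define
$$\psi_B(s)=\int_0^{|s|}\min\{\mu a^{q-1},B\}\,da.$$
This function is convex and $B$-Lipschitz, with a $(q-1)$-Lipschitz derivative. It is at most $\mu|s|^q/q$, with equality when $\mu|s|^{q-1}\le B$. It also satisfies $\psi_B(s+s')\le2^q(\psi_B(s)+\psi_B(s'))$.

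### D.1 A feature map

Let $N=n^3$, and let $z=(j,s)$ be uniform on $[N]\times\{\pm1\}$. Let $\Sigma$ be the set of vectors in $\{0,\pm1\}^N$ with exactly $n$ nonzero entries. With probability at least $1-1/n$ the sampled indices are distinct. The sample then corresponds to some $\sigma\in\Sigma$.

For $0<\tau\le1/2$, define the unit vectors
$$\varphi_\tau(\sigma)=\bigotimes_{j=1}^N\big(\cos(\tau\sigma_j),\ \sin(\tau\sigma_j)\big).$$
For $\sigma,\sigma'\in\Sigma$, write $m=n-\langle\sigma,\sigma'\rangle=\|\sigma-\sigma'\|^2/2$. We need three facts.

First,
$$\langle\varphi_\tau(\sigma),\varphi_\tau(\sigma')\rangle=\prod_j\cos\big(\tau(\sigma_j-\sigma_j')\big)\ge(1-\tau^2m)\vee0.\tag{10}$$

Second, let $E_{j,s}$ be the span of the product vectors whose $j$th factor is $(\cos\tau,s\sin\tau)$. Split any $y$ into $y_0,y_1$ according to its $j$th tensor index. Then $\operatorname{dist}(y,E_{j,\pm})=\|y_0\sin\tau\mp y_1\cos\tau\|$, so
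$$\tfrac12\sum_{s=\pm1}\operatorname{dist}(y,E_{j,s})\ge\|y_0\|\sin\tau\vee\|y_1\|\cos\tau\ge\tfrac\tau2\|y\|.\tag{11}$$

Third, for $\sigma_j\ne0$, let $\chi^\tau_{\sigma,j}$ be $\varphi_\tau(\sigma)$ with its $j$th factor replaced by $(\sin\tau,-\sigma_j\cos\tau)$. This is a unit vector, and
$$\langle\chi^\tau_{\sigma,j},\varphi_\tau(\sigma')\rangle=\tan\big(\tau(1-\sigma_j\sigma_j')\big)\,\langle\varphi_\tau(\sigma),\varphi_\tau(\sigma')\rangle\ge0.$$
The inner product vanishes when $\sigma'_j=\sigma_j$. Summing over $j$ gives
$$\sum_{j:\sigma_j\ne0}\langle\chi^\tau_{\sigma,j},\varphi_\tau(\sigma')\rangle\ge\tau m(1-\tau^2m).\tag{12}$$

### D.2 A family of convex sets

We work with points $v=(x,t,y)\in\mathbb R^N\times\mathbb R\times\mathbb R^M$. Given a centered ball $K_*\subset\mathbb R^N\times\{0\}\times\{0\}$ and points $v_\sigma=(x_\sigma,t_\sigma,y_\sigma)$, set
$$K=\operatorname{conv}(K_*\cup\{v_\sigma:\sigma\in\Sigma\}),\qquad K_{(j,s)}=\operatorname{conv}(K_*\cup\{v_\sigma:\sigma_j=s\}).$$
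Define the population and empirical mean distances
$$\Delta(v)=\mathbb E_z\operatorname{dist}(v,K_z),\qquad\Delta_\sigma(v)=\frac1n\sum_{j:\sigma_j\ne0}\operatorname{dist}(v,K_{(j,\sigma_j)}),$$
and also
$$a_\sigma(v)=\frac{\langle\sigma,x_\sigma-x\rangle}n,\qquad\Gamma_\sigma(v)=\langle v_\sigma,v_\sigma-v\rangle,\qquad Q_\sigma(v)=\|v_\sigma-v\|^2+|\Gamma_\sigma(v)|.$$
Here $a_\sigma$ is the gain in a linear loss from moving to $v_\sigma$, and $Q_\sigma$ controls the change of squared norm along the way.

**Lemma 3.** Let $\zeta=n^{-9}$. These objects can be chosen with $M\le n^C$ and with $K$ inside the centered ball of radius $1/4$, so that for all $u=(x,t,y)\in K$ and $\sigma\in\Sigma$:

- (a) $\mu\operatorname{dist}(u,K_*)^q\le C\big(\Delta(u)^p+\psi_{1/\sqrt n}(t)+\zeta\big)$;
- (b) $\Delta(v_\sigma)\ge\delta/6-\zeta$;
- (c) $|t_\sigma-t|\le\sqrt n\,a_\sigma(u)$;
- (d) $\kappa Q_\sigma(u)\le Cc_0\big(a_\sigma(u)+\mathbf 1_{\{p=1\}}\Delta_\sigma(u)\big)+\zeta$.

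In cases 2 and 3, $K_*=\{0\}$.

*Proof.* We first prove (a)–(d) with $\zeta=0$ and no bound on $M$. In both constructions below, all $v_\sigma$ have the same norm, and this norm is maximal on $K$. Hence $\|v_\sigma-u\|^2\le2\Gamma_\sigma(u)$, and $Q_\sigma\le3\Gamma_\sigma$ on $K$.

**Case 1.** Put $\tau=\delta/(3\rho)$, $X=\sqrt n\delta\ge\rho$ and $X_*=X-\rho^2/X$. Let $K_*$ have radius $X_*$, and let
$$v_\sigma=(\delta\sigma,\ 0,\ \rho\,\varphi_\tau(\sigma)).$$
Then $\|v_\sigma\|\le2c_0$. Part (c) holds because $t=0$ and $\|x\|\le X$ on $K$. The $y$-components of $K_{(j,s)}$ lie in $E_{j,s}$, so (11) gives $\Delta(u)\ge\delta\|y\|/(6\rho)$. This proves (b).

For (a), write $u$ as a convex combination with weights $\pi_\sigma$ on the $v_\sigma$ and the remaining weight on $K_*$. Suppose $\|x\|>X_*$, and set
$$\hat x=x/\|x\|,\qquad\Sigma'=\{\sigma:\langle\hat x,\delta\sigma\rangle>X_*\}.$$
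Then $\|x\|-X_*\le(X-X_*)\,\pi(\Sigma')\le\rho\,\pi(\Sigma')$.

Each $\sigma\in\Sigma'$ satisfies $\|\delta\sigma-X\hat x\|^2\le2\rho^2$. Any two members of $\Sigma'$ therefore have $\tau^2m\le4/9$. By (10), $\|y\|\ge\rho\,\pi(\Sigma')/2$. Thus $\operatorname{dist}(u,K_*)\le3\|y\|$, which also holds when $\|x\|\le X_*$. Since $\|y\|\le\rho$ and $q\ge p$,
$$\mu\|y\|^q=\delta^p(\|y\|/\rho)^q\le(6\Delta(u))^p.$$
This proves (a).

For (d), it suffices to show $\Gamma_\sigma\le2n\delta a_\sigma$ on $K$. Both sides are affine, so we check the generating points.

- At $v_{\sigma'}$, we have $n\delta a_\sigma=\delta^2m$, and (10) gives $\Gamma_\sigma\le\delta^2m+\rho^2\tau^2m\le2\delta^2m$.
- On $K_*$, we have $n\delta a_\sigma\ge X(X-X_*)=\rho^2$ and $\Gamma_\sigma=n\delta a_\sigma+\rho^2$.

**Cases 2 and 3.** We first show that $\delta n^{1/6}\le T$. In case 3, (9) gives $\delta^2\le T/n\le T^2/\sqrt n$. In case 2, $\delta=\kappa\rho$, so $n\kappa^3\le n\kappa\delta\le1$ and
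$$\mu(\delta n^{1/6})^{q-1}=\kappa(\kappa n^{1/6})^{q-1}\le\kappa^2n^{1/6}\le n^{-1/2}=\mu T^{q-1}.$$

Let $\tau_\ell=8^{-\ell}/2$, and let $\ell_*$ be the least integer with $64^{\ell_*}\ge2n$. Set $K_*=\{0\}$ and
$$v_\sigma=\Big(b\sigma,\ T,\ \big(2^\ell\delta\,\varphi_{\tau_\ell}(\sigma)\big)_{\ell=0}^{\ell_*}\Big).$$
Then $\|v_\sigma\|^2\le2T^2+7\delta^2n^{1/3}\le9T^2$.

A point $u\in K$ puts total weight $t/T$ on the points $v_{\sigma'}$. Hence $\|u\|\le3t$ and $a_\sigma(u)\ge b(1-t/T)$. These give (a) and (c), since $\psi_{1/\sqrt n}(t)=\mu t^q/q$ on $[0,T]$. Applying (11) to the block $\ell=0$ gives (b).

For (d), at the origin we have $a_\sigma=b$ and $\Gamma_\sigma\le9nb^2$. At $v_{\sigma'}$ with $\sigma'\ne\sigma$, let $i\le\ell_*$ be the least non-negative integer with $64^i\ge m$. Then $a_\sigma=bm/n$, and (10) gives
$$\Gamma_\sigma\le b^2m+\delta^2\sum_\ell4^\ell\min\{1,64^{i-\ell}\}\le b^2m+2\cdot4^i\delta^2.\tag{13}$$
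Since $4^i\le4m$ and $b\le\delta$, we get $\Gamma_\sigma\le9n(\delta^2/b)a_\sigma$ at all generating points, and hence on $K$. This proves (d) in case 3.

In case 2, define for $\sigma_j\ne0$
$$\chi_j=\Big(0,\ 0,\ \big(\tfrac12 4^{-\ell}\chi^{\tau_\ell}_{\sigma,j}\big)_\ell\Big),\qquad\Lambda(u)=\sum_{j:\sigma_j\ne0}\langle\chi_j,u\rangle.$$
Each $\chi_j$ has norm at most 1 and is orthogonal to $K_{(j,\sigma_j)}$. Therefore $\Lambda\le n\Delta_\sigma$. Keeping only block $i$ and using (12),
$$\Lambda(v_{\sigma'})\ge\tfrac12 4^{-i}\cdot2^i\delta\cdot\tau_i\,64^{i-1}\cdot\tfrac34=\tfrac3{1024}\,4^i\delta.$$
With (13), this gives $\Gamma_\sigma\le C\delta(na_\sigma+\Lambda)$ at all generating points. The inequality is affine, so it holds on $K$. This proves (d) in case 2.

**Reducing the dimension.** By the Johnson–Lindenstrauss lemma, a linear map into dimension $O(\zeta^{-4}\log|\Sigma|)\le n^C$ preserves all inner products among the $y_\sigma$ to within $\zeta^2/4$. Apply it to the $y$-component. The new convex sets are the images of the old ones.

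By bilinearity, inner products between points of $K$ change by at most $\zeta^2/4$. Distances between such points therefore change by at most $\zeta$. So do $\Delta$, $\Delta_\sigma$ and $\operatorname{dist}(\cdot,K_*)$ on $K$. The function $Q_\sigma$ changes by at most $2\zeta^2$, while $a_\sigma$ and $t$ are unchanged. This yields (a)–(d) as stated. ∎

### D.3 The loss and its error bound

Write $w=(v,\omega)\in\mathbb R^d$, where $v=(x,t,y)$ and $\omega$ holds the remaining coordinates. For $z=(j,s)$, define
$$f(w,z)=-sx_j+\operatorname{dist}(v,K_z)^p+\tfrac12\psi_{1/\sqrt n}(t)+\psi_{n^{-4}}\big(\operatorname{dist}(v,K_*)\big)+\psi_\mu\big(\|\omega-e_1/2\|\big).\tag{14}$$

This loss is convex, and its subgradients on $\mathbb B$ have norm at most 6. It satisfies Assumption 2 with $L\le C$. For $p=1$ this follows from global Lipschitz continuity. For $p>1$, the residual of a projection onto a convex set is 1-Lipschitz, and the map $\eta\mapsto\|\eta\|^{\nu-1}\eta$ is $\nu$-Hölder with constant at most 2. This handles the second term. The last three terms have bounded, Lipschitz gradients.

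The linear term has mean zero. Hence $P_*=0$ and $\mathcal W_*=K_*\times\{e_1/2\}$.

Fix $w\in\mathbb B$. Let $u$ be the projection of $v$ onto $K$, let $t_u$ be its $t$-component, and put $\eta=v-u$. Since $K_z\subset K$,
$$\operatorname{dist}(v,K_z)\ge\|\eta\|\vee\operatorname{dist}(u,K_z).\tag{15}$$
Using $\|\eta\|\le1$ and Jensen's inequality, we obtain
$$\|\eta\|^q\le P(w),\qquad\Delta(u)^p\le\Delta(v)^p\le P(w),\qquad\psi_{1/\sqrt n}(t_u)\le CP(w).$$
By Lemma 3(a), $d_*=\operatorname{dist}(v,K_*)\le1$ satisfies $\mu d_*^q\le C(P(w)+\zeta)$. There are two cases.

- If $\mu d_*^{q-1}>n^{-4}$, then $\mu d_*^q>n^{-8}$, and the term $C\zeta$ can be absorbed.
- Otherwise, the fourth term of (14) equals $\mu d_*^q/q$.

Finally, $\psi_\mu(s)\ge c\mu s^q$ for $0\le s\le3/2$. Together these bounds give
$$P(w)\ge c\mu\|w-w^*\|^q.\tag{16}$$

### D.4 Improving a good point without changing its norm

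**Lemma 4.** There is $c_1=c_1(\theta)>0$ such that the following holds for every sample $\sigma\in\Sigma$. If $w\in\mathbb B$ and $P(w)\le c_1\mu\rho^q$, then some $w'$, differing from $w$ only in $v$ and $\omega_1$, satisfies
$$\|w'\|=\|w\|,\qquad P_n(w')\le P_n(w)-n^{-3}/4.$$

*Proof.* Recall that $\mu\rho^q=\delta^p$. For small $c_1$, the hypothesis gives $\Delta(v)\le\delta/100$ and $\|\omega-e_1/2\|\le\rho$. Keep $u$ and $\eta$ as above. The function $\Delta$ is 1-Lipschitz, so (15) and Lemma 3(b) imply
$$\|v_\sigma-u\|\ge\delta/8\ge\|\eta\|.$$
Write $Q=Q_\sigma(u)$. By (9), $\kappa Q\ge\kappa\delta^2/64\ge2\zeta$. Lemma 3(d) therefore gives
$$\kappa Q\le Cc_0\big(a_\sigma(u)+\mathbf 1_{\{p=1\}}\Delta_\sigma(u)\big).\tag{17}$$

Let $F(v)$ be the empirical mean of the first three terms of (14). We choose a direction $h$ and bound the gain $g=F(v)-F(v+h)$.

*If $p>1$,* take $h=v_\sigma-u$, so that $v+h=v_\sigma+\eta$. Every sampled $K_z$ contains $v_\sigma$, so by (15) none of the sampled distances increases. The linear term falls by $a_\sigma(u)$. By Lemma 3(c), the third term rises by at most $a_\sigma(u)/2$. Using also $v=v_\sigma+\eta-h$,
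$$g\ge a_\sigma(u)/2,\qquad\|h\|^2\le Q,\qquad|\langle v,h\rangle|\le2Q.$$

*If $p=1$,* take $h=v_\sigma-v$. By Lemma 3(c) and (15),
$$g\ge\frac{a_\sigma(u)}2-\frac{3\|\eta\|}{2\sqrt n}+\Delta_\sigma(v)\ge\frac{a_\sigma(u)+\big(\Delta_\sigma(u)\vee\|\eta\|\big)}2.$$
Moreover, $\|h\|^2\le4Q$ and $|\langle v,h\rangle|\le5Q+\|\eta\|$.

In both cases $\|h\|\le1$. From (17) and $\kappa\le c_0$ we obtain, for small $c_0$,
$$\kappa\big(2|\langle v,h\rangle|+\|h\|^2\big)\le Cc_0\,g,\qquad g\ge\kappa\delta^2.$$

Set $v'=v+\rho h$ and $Y=\|v'\|^2-\|v\|^2$. Convexity gives $F(v')\le F(v)-\rho g$. Also $|Y|\le3\rho$ and $\kappa|Y|\le Cc_0\rho g$.

To restore the norm, replace $\omega_1\ge1/2-\rho$ by $\sqrt{\omega_1^2-Y}$. This moves $\omega$ by at most $3|Y|\le9\rho$. On $[0,10\rho]$ the slope of $\psi_\mu$ is at most $10^{q-1}\kappa$. Hence the last term of (14) rises by at most $Cc_0\rho g\le\rho g/2$. The fourth term rises by at most $n^{-4}$.

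By (9), $\rho g\ge\rho\kappa\delta^2\ge n^{-3}$. The total decrease is thus at least $n^{-3}/2-n^{-4}\ge n^{-3}/4$. ∎

*Proof of Proposition 1.* Divide (14) by a constant $C$ so that $G=L=1$. Apply Lemma 2 with $\gamma=n^{-4}$ and $k=N+M+2$. Take $\mathcal F$ to be the empirical risks indexed by $\Sigma$, and $\mathcal G$ to be the sublevel set in Lemma 4.

The hypotheses of Lemma 2 hold because $n^{-3}/(4C)\ge5\gamma$, $\log|\Sigma|\le n\log(2N)$ and $d\ge n^C$. For the resulting rotation $U$, the loss $f(Uw,z)/C$ satisfies (5) whenever the sampled indices are distinct. Rotation preserves (16), the regularity of the loss, and uniqueness of the minimizer. ∎

## Appendix E. Proofs of Theorem 2, Corollary 1 and Theorem 3(b)

**Theorem 2.** With $c$ from Proposition 1, choose $\mu$ and $\rho$ so that $c\mu=\alpha^{-1/\theta}$ and $c\mu\rho^q=\epsilon$. Then $\mu\le1$ for $\alpha\ge C$, and the growth bound in the proposition is EBC$(\theta,\alpha)$. Moreover,
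$$\rho=\rho_\epsilon,\qquad\kappa=\frac{\epsilon}{c\rho_\epsilon},\qquad\delta=(\epsilon/c)^{1/p}.$$
For suitable constants in the theorem, its two bounds on $n$ imply $\kappa\sqrt n\ge1$ and $\kappa n\delta\le c_0$. Apply case 1 if $\nu>0$ and case 2 if $\nu=0$. ∎

**Corollary 1.** The upper bound follows from (4). If $\nu<\theta/(2-\theta)$, take $\epsilon=c'n^{-\beta}$ with $c'$ small. Theorem 2 then applies for all large $n$.

Otherwise $\beta=1/(2-\theta)$, and we use the standard two-point bound, valid for every estimator. Take $d=1$, $\mu=1$ and
$$f(w,z)=(\psi_1(w)-zw)/C,$$
where $z\in\{\pm1\}$ has mean $\pm a$ with $a=1/(4\sqrt n)$. The function $|w|^q/q$ is uniformly convex of order $q$, so both problems are normalized for $\alpha\ge C$.

A point of the wrong sign has excess risk at least $(1-1/q)a^{q/(q-1)}/C$, which has order $n^{-1/(2-\theta)}$. By Pinsker's inequality, the two sample laws are within total variation distance $1/2$. Every estimator therefore has the wrong sign, or equals zero, with probability at least $1/4$ under one of them. ∎

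**Theorem 3(b).** Take $\mu=1$ and $\rho^q=c'n^{-\beta'}$ with $c'\le1$. Then $b=n^{-1/(2-\theta)}$, and the definition of $\beta'$ gives
$$\kappa n\delta^2=n(\rho^q)^{1-\theta/2+2/p}\le c'b.$$
Since $\beta'<1/(2-\theta)$, we have $\kappa\sqrt n\to\infty$, while $\rho\to0$. With $c'=c_0$, case 3 of Proposition 1 applies for all large $n$. ∎
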